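# Sharp Saturation-to-Pressure Coupling for Finite-Volume Reservoir Models and Their Neural Operator Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The rollout error bounds of Etienam et al. for the Norne reservoir contain a constant $C_{PS}$ that converts saturation error into pressure error in the pore-volume norm. We determine how small this constant can be. The setting is the two-point finite-volume pressure equation on an $n\times n\times n_z$ grid with a fixed number of layers. The total mobility is an arbitrary field of contrast at most $M=K^2$.

**(1) Optimal regularity on the grid.** We prove lattice versions of the theorems of Astala and of Piccinini and Spagnolo, with no loss in the exponents. Discrete gradients obey grid-independent $\ell^s$ estimates, $s\ge2$, exactly when $s<2K/(K-1)$ (Theorem 3.2). For centered face averaging, the optimal discrete Hölder exponent is $\alpha=\frac4\pi\arctan(1/K)$ (Theorem 4.1).

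**(2) A threshold at mobility ratio four.** For square-integrable sources, $C_{PS}$ stays bounded under refinement if and only if $M<4$. For $M>4$, the critical Hölder exponent of the mobility-to-pressure map is $2/\sqrt M$. Both statements hold for centered averaging and for upstream weighting (Theorem 5.1).

**(3) Grid dependence with wells.** A single well forces $C_{PS}\gtrsim n^{1-\alpha}$ for every $M>1$. This order is exact for centered averaging, and for upstream weighting on fields with resolved fronts (Theorem 6.2).

**(4) Accuracy versus stability.** With wells, every $L$-Lipschitz surrogate of the pressure step has worst-case error $\gtrsim L^{-\alpha/(1-\alpha)}$ until $L$ reaches order $n^{1-\alpha}$. For centered averaging this rate is attained (Corollary 7.1).

## 1 Introduction

### 1.1 Motivation

An autoregressive reservoir surrogate computes each pressure from saturations that it has itself predicted. Etienam et al. [1] analyze the resulting errors in the pore-volume norm $\|\cdot\|_\phi$. Their bounds depend on the Lipschitz constant $L$ of the surrogate and on its one-step error [1, Theorems 4.1 and 5.1]. For the pressure error $\delta^P$ they use a recursion of the form

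$$\|\delta^P_{k+1}\|_\phi\le L^P\|\delta^P_k\|_\phi+C_{PS}\|\delta^S_k\|_\phi+e^P_k,$$

where $\delta^S$ is the saturation error [1, Theorem 5.2(a)]. Pressure is regarded there as the stable variable because its equation is elliptic, and $C_{PS}$ is not evaluated.

Neural operators are meant to work across resolutions [2]. The natural improvement of these bounds would therefore make their constants independent of the grid. We show exactly when this is possible for the pressure step.

### 1.2 The coupling problem and earlier work

Pressure depends on mobility in a Lipschitz way if mobility is measured in $L^\infty$. A slightly misplaced front, however, is small only in integral norms. Bonito, DeVore and Nochetto [3] treated $L^q$ perturbations of a coefficient using Meyers' higher integrability of gradients [4]. Our upper bounds start from their idea.

For the differential equation in the plane, the optimal regularity is known. The integrability exponent $2K/(K-1)$ comes from the work of Astala [5], Leonetti and Nesi [6], and Astala, Iwaniec and Saksman [7]. Faraco [8] proved it optimal for scalar coefficients; see also [9]. The Hölder exponent is $1/K$ for matrix coefficients and $\alpha$ for scalar ones [10, 11]. The checkerboard attains the latter [11, 12].

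These theorems do not apply directly to the scheme. Mobility may vary at the scale of a cell, where there is no consistency estimate. Interpolating a discrete solution changes the effective contrast, and with it the exponents. The lattice Meyers estimates known to us [13, 14] are perturbative: they give some exponent above 2, or a prescribed exponent at sufficiently small contrast. We know of no earlier result that reaches the optimal exponents on a lattice.

Our proofs average the discrete solution over many cells. The energy survives this averaging by a quantitative form of the Murat–Tartar div–curl lemma [15]. We combine this with a selection of scales to obtain integrability, and with an anisotropic form of Morrey's isoperimetric argument [10] to obtain energy decay. The lower bounds are built on Faraco's laminate and on the checkerboard.

### 1.3 Overview of contributions

(i) **Gradient integrability** (Section 3). We obtain the optimal range of exponents for arbitrary face transmissibilities of given contrast.

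(ii) **Energy decay** (Section 4). We obtain the exponent $\alpha$ itself, down to the scale of one cell.

(iii) **Distributed sources** (Section 5). We locate the threshold $M=4$ and show that the Lipschitz bound already fails at $M=4$.

(iv) **Wells** (Section 6). We prove matching bounds on the modulus of continuity, uniformly in the grid size and the size of the perturbation.

(v) **Surrogates** (Section 7). We derive limits on accuracy that hold for every architecture and training method.

## 2 Mathematical Preliminaries

### 2.1 Grids and norms

Cells are unit cubes. The reservoir $\Lambda_n$ consists of the $N=n^2n_z$ cells that fill $(0,n)^2\times(0,n_z)$. The slab $\Lambda_\infty$ consists of those that fill $\mathbb R^2\times(0,n_z)$.

A face $e=(x,y)$ separates two cells, with $y$ following $x$ in the coordinate direction $i(e)\in\{1,2,3\}$. Boundary faces are omitted, which imposes the no-flow condition. We write $\nabla_eu=u_y-u_x$ and let $\nabla^*$ be the adjoint of $\nabla$. Derivatives in the plane are written $D$, and $\operatorname{curl}V=(\partial_2V,-\partial_1V)$.

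Let $x',e'\in\mathbb R^2$ be the horizontal projections of the centers of $x$ and $e$. Functions on the plane are sampled at these points. The norm $\|\cdot\|_{s,S}$ is the $\ell^s$ norm over the cells or faces that project into $S$. With uniform porosity, the normalized pore-volume norm is $\|u\|_\phi=N^{-1/2}\|u\|_2$. We write $B_r$ for a disc of radius $r$ and $Q_r$ for an axis-parallel square of side $r$.

Fix $M>1$ and $\gamma>0$, and set

$$K=\sqrt M,\qquad s_K=\frac{2K}{K-1},\qquad \alpha=\frac4\pi\arctan\frac1K .$$

Then $1/K<\alpha<\min\{1,2/K\}$. Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $M,\gamma,n_z$, the exponents in use, and the constant $C_0$ of Definition 2.3. They never depend on $n$.

Throughout, $\chi$ is a smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### 2.2 The pressure equation and the coupling constant

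**Definition 2.1 (Pressure step).** For a mobility field $\lambda:\Lambda_n\to[1/K,K]$ and a source $q$, the pressure $p=p(\lambda,q)$ solves

$$\mathcal A_Tp:=\gamma n^{-2}p+\mathcal L_Tp=q,\qquad \mathcal L_T=\nabla^*T\nabla. \tag{1}$$

Under a *centered* rule, $T_e$ is the harmonic, geometric or arithmetic mean of $\lambda_x$ and $\lambda_y$. Under the *upstream* rule, $T_e$ is the mobility of the cell with the higher pressure.

This is the backward-Euler discretization of the pressure equation in [1, Section 2.2], with mesh size $1/n$ and $\gamma=c_t\phi/\Delta t$. The source contains the well rates and the term $\gamma n^{-2}p^{\rm old}$. For two phases with linear relative permeabilities and viscosity ratio $M$, we have $\lambda=1/K+(K-1/K)S$. Mobility error and saturation error are then proportional.

**Definition 2.2 (Coupling constant).** The *distributed* sources are $\mathcal Q^{\rm d}=\{n^{-2}g:\|g\|_\phi\le1\}$. The *well* sources are $\mathcal Q^{\rm w}=\{q:\|q\|_1\le1\}$. For either class $\mathcal Q$, let

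$$\omega_n(\epsilon)=\sup\big\{\|p(\lambda,q)-p(\tilde\lambda,q)\|_\phi:\ q\in\mathcal Q,\ \|\lambda-\tilde\lambda\|_\phi\le\epsilon\big\},\qquad C_{PS}(n)=\sup_{\epsilon>0}\frac{\omega_n(\epsilon)}\epsilon .$$

The pressure is positively homogeneous in $q$, so the normalization of sources affects only constants.

**Definition 2.3 (Resolved fields).** A field $\lambda$ is *resolved* if $\|\nabla\lambda\|_{1,B_\ell}\le C_0\ell$ for every disc of radius $\ell\ge1$. It is resolved in a region if this holds for the discs contained in that region.

A fixed piecewise Lipschitz field with finitely many smooth fronts is resolved on all grids with the same $C_0$.

**Lemma 2.4 (Well-posedness and error equation).** *Equation (1) has a unique solution. If $p=p(\lambda,q)$ and $\tilde p=p(\tilde\lambda,q)$, then*

$$\mathcal A_{\tilde T}(\tilde p-p)=-\nabla^*(\delta\,\nabla p),\qquad |\delta_e|\lesssim|\tilde\lambda_x-\lambda_x|+|\tilde\lambda_y-\lambda_y|. \tag{2}$$

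*Here $\tilde T_e$ lies between $\tilde\lambda_x$ and $\tilde\lambda_y$, and is their mean under a centered rule. Moreover, for every face field $T$ with values in $[1/K,K]$,*

$$\mathcal A_Tv=\nabla^*\tau+n^{-2}g\quad\Longrightarrow\quad\|\nabla v\|_2+\|v\|_\phi\lesssim\|\tau\|_2+\|g\|_\phi, \tag{3}$$

$$\|\mathcal A_T^{-1}\nabla^*\tau\|_\phi\le\sup_{w\in\mathcal A_T^{-1}\mathcal Q^{\rm d}}\ \sum_e|\tau_e|\,|\nabla_ew| . \tag{4}$$

*Proof.* Write $T_e(\lambda,t)$ for the transmissibility when $\nabla_ep=t$. The map $t\mapsto T_e(\lambda,t)t$ is continuous and piecewise linear, with slopes between $\lambda_x$ and $\lambda_y$. Hence (1) is the Euler–Lagrange equation of a strictly convex coercive function.

Let $\tilde T_e$ be the secant slope of $t\mapsto T_e(\tilde\lambda,t)t$ between $\nabla_ep$ and $\nabla_e\tilde p$, or any of its slopes if these coincide. Let $\delta_e=T_e(\tilde\lambda,\nabla_ep)-T_e(\lambda,\nabla_ep)$. Subtracting the two equations gives (2). Testing with $v$ gives (3), and the symmetry of $\mathcal A_T$ gives (4). ∎

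### 2.3 Results used from the literature

**(F1) Beltrami operators [7].** Let $|\mu|\le k<1$ and $2\le s<1+1/k$, and let $\mathcal S$ be the Beurling transform. Then $I-\mu\mathcal S$ is invertible on $L^s(\mathbb C)$, with a bound depending only on $k$ and $s$. Consequently, every compactly supported $F\in H^1(\mathbb C)$ satisfies $\|DF\|_{L^s}\le C(k,s)\|\bar\partial F-\mu\partial F\|_{L^s}$.

**(F2) Anisotropic isoperimetric inequality [16].** Let $W\subset\mathbb R^2$ be a convex body symmetric about the origin, and let $|z|_W=\sup_{\xi\in W}\xi\cdot z$. A closed $C^1$ curve $y$ enclosing signed area $A$ satisfies $4|W|\,|A|\le(\oint|\dot y|_W)^2$. The case of self-intersecting curves follows from that of simple curves by polygonal approximation and splitting into simple loops.

**(F3) Laminates [17, Lemma 2.2].** A laminate of finite order arises from a Dirac mass at a matrix $A$ by finitely many splittings. Each splitting replaces an atom by two atoms that have the same total mass and barycenter and differ by a rank-one matrix. Given such a laminate, a square $\Omega_0$ and $\varsigma>0$, there is a Lipschitz map $f$ equal to $Az$ on $\partial\Omega_0$ with two properties. Its gradient is bounded by the largest norm of an atom. The gradient equals each atom on a set whose relative area is within a factor $1\pm\varsigma$ of the mass of that atom.

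We also use Caccioppoli's inequality and the discrete Poincaré–Sobolev inequalities. For $s<\infty$, and with $m$ the mean or a median of $u$ over $Q_r$, the latter read

$$\|u-m\|_{s,Q_r}\lesssim r^{2/s}\|\nabla u\|_{2,Q_r},\qquad \|u-m\|_{2,Q_r}\lesssim\|\nabla u\|_{1,Q_r}. \tag{5}$$

## 3 Gradient Integrability: The Optimal Range on the Grid

### 3.1 From the grid to the plane

Let $u$ be a cell field on $\Lambda_\infty$ and let $\sigma$ be a face field with $\nabla^*\sigma=0$. Let $\bar u$ and $\bar\sigma$ be the averages over the layers of $u$ and of the horizontal components of $\sigma$. Then $\bar\sigma$ is divergence-free on the planar grid, so it has a stream function at the cell corners.

Let $U$ be the piecewise bilinear interpolant of $\bar u$ from the cell centers. Let $V$ be that of the stream function from the corners, so that the flux of $\operatorname{curl}V$ through each cell side is $\bar\sigma$. The map $f=(U,V)$ satisfies $\det Df=DU\cdot\operatorname{curl}V$.

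Fix a smooth radial probability density $\eta$ supported in $B_1$. Put $\eta_\ell=\ell^{-2}\eta(\cdot/\ell)$ and $f_\ell=(U_\ell,V_\ell)=\eta_\ell*f$. For a face field $a$ and a function $\varphi$ on the plane, define

$$\langle a\rangle_\varphi=\frac1{n_z}\sum_e\varphi(e')a_e,\qquad \langle a\rangle_\ell(z)=\langle a\rangle_{\eta_\ell(z-\cdot)},\qquad \mathcal E(S)=\|\nabla u\|_{2,S}^2+\|\sigma\|_{2,S}^2 .$$

Let $\mathbf 1_i$ be the indicator of the faces with $i(e)=i$. For $i=1,2$, we have $\langle\mathbf 1_i\rangle_\ell=1+O(1/\ell)$.

**Lemma 3.1 (Averaging).** *Let $\ell\ge1$, let $i\in\{1,2\}$, and let $\varphi$ be Lipschitz with compact support. Then*

$$\big|\partial_iU_\ell-\langle\mathbf 1_i\nabla u\rangle_\ell\big|(z)+\big|(\operatorname{curl}V_\ell)_i-\langle\mathbf 1_i\sigma\rangle_\ell\big|(z)\lesssim\ell^{-2}\mathcal E(B_{5\ell}(z))^{1/2}, \tag{6}$$

$$\Big|\int\varphi\det Df_\ell-\langle\sigma\nabla u\rangle_\varphi\Big|\lesssim\ell\,\operatorname{Lip}(\varphi)\,\mathcal E(\operatorname{supp}\varphi+B_{5\ell}). \tag{7}$$

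*It suffices that $\nabla^*\sigma=0$ on a square containing a neighborhood of the sets that appear.*

*Proof.* Differentiating the interpolant gives $\partial_iU=\sum_{i(e)=i}\beta_e\nabla_eu$. Here $\beta_e\ge0$ has integral $1/n_z$ and is supported within distance 2 of $e'$. The same kind of formula expresses $(\operatorname{curl}V)_i$ through $\sigma$. In particular, $\int_S|Df|^2\lesssim\mathcal E(S+B_2)$. Since $\operatorname{Lip}(\eta_\ell)\lesssim\ell^{-3}$ and $O(\ell^2)$ faces contribute, Cauchy–Schwarz gives (6).

For (7), write $\approx$ for equality up to its right-hand side. The quantity $|u-\bar u|$ is bounded by the sum of the absolute vertical differences in its column. Expanding the identity $\sum\sigma\,\nabla(\varphi(u-\bar u))=0$ therefore gives $\langle\sigma\nabla u\rangle_\varphi\approx\langle\sigma\nabla\bar u\rangle_\varphi$.

Regard $\bar u$ as piecewise constant and apply the divergence theorem in each cell. This gives the first relation in

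$$\langle\sigma\nabla\bar u\rangle_\varphi\approx-\int\bar u\operatorname{curl}V\cdot D\varphi\approx-\int U\operatorname{curl}V\cdot D\varphi=\int\varphi\det Df .$$

The second holds because $|U-\bar u|$ is bounded by nearby differences of $\bar u$. Finally,

$$\det Df-\det Df_\ell=\operatorname{div}\big[(U-U_\ell)\operatorname{curl}V-(V-V_\ell)\operatorname{curl}U_\ell\big].$$

Integrate this against $\varphi$ and use $\|f-f_\ell\|_{L^2(S)}\le\ell\|Df\|_{L^2(S+B_\ell)}$. ∎

### 3.2 The lattice estimate

**Theorem 3.2 (Astala's exponent on the grid).** *Let $2\le s<s_K$, and let $T$ be any face field on $\Lambda_\infty$ with values in $[1/K,K]$. For all finitely supported $u$ and $\sigma$ with $\nabla^*\sigma=0$,*

$$\|\nabla u\|_s\lesssim\|T\nabla u-\sigma\|_s .$$

The estimate fails for $s\ge s_K$; see Remark 5.2.

*Proof.* Put $g=T\nabla u-\sigma$. Choose $K'>K$ with $s<s_{K'}$, and let $\kappa=K'+1/K'$. The quantity $1+T_e^2-\kappa T_e$ is bounded above by a negative constant. By Young's inequality, on every face,

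$$|\nabla u|^2+\sigma^2\le\kappa\,\sigma\nabla u+Cg^2. \tag{8}$$

Let $J\ge5$ be an integer to be chosen. In this proof, only constants written $C_J$ depend on $J$. Put $\ell_j=J^j$ and $H_j=Df_{\ell_j}$ for $0\le j\le J+1$, with $V$ normalized to have compact support. Tile the plane by squares $Q$ of side $R=100\,\ell_{J+1}$, and set

$$m_Q=\mathcal E(3Q)^{1/2},\qquad m=\Big(\sum_Qm_Q^s\Big)^{1/s}<\infty,\qquad \|H\|_X=\Big(\sum_Q\|H\|_{L^2(Q)}^s\Big)^{1/s}.$$

*Step 1: Choice of a scale.* The Fourier transform $\hat\eta$ is bounded and has bounded variation along rays. Hence $\sum_j|\hat\eta(\ell_j\xi)-\hat\eta(\ell_{j+1}\xi)|^2\lesssim1$. Plancherel's theorem, applied to the restriction of $Df$ to $\frac52Q$, gives

$$\sum_j\|H_j-H_{j+1}\|_{L^2(2Q)}^2\lesssim m_Q^2 .$$

Since $s\ge2$, the same holds with $s$-th powers. Summing over $Q$, we find one index $j\in\{1,\dots,J\}$ for which

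$$d_Q:=\|H_{j-1}-H_j\|_{L^2(2Q)}+\|H_j-H_{j+1}\|_{L^2(2Q)}$$

satisfies $(\sum_Qd_Q^s)^{1/s}\lesssim J^{-1/s}m$.

*Step 2: Distortion at that scale.* Consider the five functions

$$\langle\sigma\nabla u\rangle_{\ell_j},\quad \eta_{\ell_j}*\det H_{j-1},\quad \eta_{\ell_j}*\det H_{j+1},\quad \det H_{j+1},\quad \det H_j .$$

We estimate their consecutive differences in $L^1(Q)$.

- By (7), the first difference is at most $C\ell_{j-1}\ell_j^{-3}\mathcal E(B_{2\ell_j}(z))$ at $z$. Its norm is $O(m_Q^2/J)$.
- The second and fourth have norm $O(m_Qd_Q)$, because the determinant is quadratic.
- The third has norm at most $\ell_j\|D\det H_{j+1}\|_{L^1(2Q)}\lesssim(\ell_j/\ell_{j+1})m_Q^2=m_Q^2/J$.

Let $\mathfrak e=\langle|\nabla u|^2+\sigma^2\rangle_{\ell_j}$. By (6) and Cauchy–Schwarz, the Hilbert–Schmidt norm of $H_j$ satisfies $|H_j|^2\le\mathfrak e+C\ell_j^{-3}\mathcal E(B_{5\ell_j}(z))$. Averaging (8), we obtain a function $Z\ge0$ with

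$$\max\{|H_j|^2,\mathfrak e\}\le\kappa\det H_j+Z,\qquad \int_QZ\lesssim\frac{m_Q^2}J+m_Qd_Q+\|g\|_{2,3Q}^2 . \tag{9}$$

By Step 1,

$$\|\sqrt Z\|_X\le CJ^{-1/(2s)}m+C_J\|g\|_s. \tag{10}$$

*Step 3: The planar estimate in the norm $X$.* Let $F=U_{\ell_j}+iV_{\ell_j}$ and $k=(K'-1)/(K'+1)$. Then $k^2=(\kappa-2)/(\kappa+2)$ and $s<1+1/k$. We have

$$|H_j|^2=2(|\partial F|^2+|\bar\partial F|^2),\qquad \det H_j=|\partial F|^2-|\bar\partial F|^2 .$$

So (9) gives $|\bar\partial F|\le k|\partial F|+\sqrt Z$. Thus $\mathcal BF:=\bar\partial F-\mu\partial F=G$ for some compactly supported $\mu$ and $G$ with $|\mu|\le k$ and $|G|\le\sqrt Z$.

By (F1) with exponent 2, there is a solution of $\mathcal BF_Q=\mathbf 1_QG$ with $\|DF_Q\|_{L^2}\lesssim\|G\|_{L^2(Q)}$. Normalize it to have mean zero on $2Q$. Let $\chi_Q$ be a cutoff equal to 1 on $Q$ and supported in $2Q$, with $|D\chi_Q|\lesssim1/R$. Poincaré's inequality gives $\|D\sum_Q\chi_QF_Q\|_X\lesssim\|G\|_X$.

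The remainder $\tilde F=F-\sum_Q\chi_QF_Q$ has compact support, and $\mathcal B\tilde F=-\sum_QF_Q\,\mathcal B\chi_Q$. Sobolev's inequality gives $\|\mathcal B\tilde F\|_{L^s}\lesssim R^{2/s-1}\|G\|_X$. By Hölder's inequality and (F1),

$$\|D\tilde F\|_X\le R^{1-2/s}\|D\tilde F\|_{L^s}\lesssim\|G\|_X .$$

Hence $\|H_j\|_X\lesssim\|\sqrt Z\|_X$, with a constant independent of $J$.

*Step 4: Absorption.* We have $\mathcal E(Q)\le n_z\int_{3Q}\mathfrak e$. By (9), Step 3 and (10),

$$m\lesssim\|\sqrt{\mathfrak e}\|_X\lesssim\|H_j\|_X+\|\sqrt Z\|_X\lesssim J^{-1/(2s)}m+C_J\|g\|_s .$$

Fix $J$ large enough to absorb the first term on the right. Since $\|\nabla u\|_s\le m$, the theorem follows. ∎

**Corollary 3.3 (Interior estimate).** *For $T$ and $s$ as in Theorem 3.2, every $u$, and concentric squares with $r\ge1$,*

$$\|\nabla u\|_{s,Q_r}\lesssim r^{2/s-1}\Theta,\qquad \Theta:=\|\nabla u\|_{2,Q_{2r}}+r\|\mathcal L_Tu\|_{2,Q_{2r}} .$$

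*Proof.* The claim is trivial for bounded $r$. Otherwise, subtract from $u$ its mean over $Q_{2r}$. Take a cutoff $\varphi$ equal to 1 on $Q_{5r/4}$ and supported in $Q_{3r/2}$, with $\operatorname{Lip}\varphi\lesssim1/r$.

The function $\nabla^*(\varphi T\nabla u)$ has sum zero and $\ell^2$ norm $O(\Theta/r)$. By (5) and Hölder's inequality, mean-zero functions on $Q_{2r}$ satisfy $\|v\|_2\lesssim r^{2/s}\|\nabla v\|_{s/(s-1)}$. By duality, $\nabla^*(\varphi T\nabla u)=\nabla^*\tau$ for some $\tau$ supported in $Q_{2r}$ with $\|\tau\|_s\lesssim r^{2/s-1}\Theta$.

Apply Theorem 3.2 to $\varphi u$ and $\sigma=\varphi T\nabla u-\tau$. The defect $T\nabla(\varphi u)-\sigma$ has norm at most $\|\tau\|_s+Cr^{-1}\|u\|_{s,Q_{2r}}$, and (5) completes the proof. ∎

## 4 Energy Decay: The Optimal Hölder Exponent on the Grid

**Theorem 4.1 (The Piccinini–Spagnolo exponent on the grid).** *Let $T$ take values in $[1/K,K]$, and let $\mathcal L_Tu=0$ in $B_R$. For concentric discs with $1\le r\le R$,*

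$$\|\nabla u\|_{2,B_r}\lesssim(r/R)^{\vartheta}\|\nabla u\|_{2,B_R}$$

*in each of the following cases, where $\lambda$ denotes a cell field with values in $[1/K,K]$.*

*(a) $\vartheta=1/K$, with no further hypothesis.*

*(b) $\vartheta=\alpha$, if $T$ is a centered mean of some $\lambda$.*

*(c) $\vartheta=\alpha$, if each $T_e$ lies between the two adjacent values of some $\lambda$ that is resolved in $B_R$.*

*Proof.* Center the discs at the origin and use Section 3.1 with $\sigma=T\nabla u$. In case (a), let $W$ be the disc of radius $K^{-1/2}$. In cases (b) and (c), let

$$W=\{\xi:\ \xi_1^2/a+a\xi_2^2\le1\ \text{ for all }a\in[1/K,K]\}.$$

By convexity in $a$, this set is the intersection of two ellipses. Its area is

$$4\int_0^{\pi/4}\frac{d\theta}{K\cos^2\theta+K^{-1}\sin^2\theta}=4\arctan\frac1K .$$

So $|W|=\pi\vartheta$ in all three cases.

*Step 1: Directional derivatives.* Let $t$ be a unit vector, $\nu=(t_2,-t_1)$ and $\xi\in W$. Since $DV\cdot t=\nu\cdot\operatorname{curl}V$, estimate (6) gives

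$$\xi\cdot Df_\ell\,t=\sum_{i=1}^2\big\langle\mathbf 1_i(\xi_1t_i+\xi_2\nu_iT)\nabla u\big\rangle_\ell+O\big(\ell^{-2}\mathcal E(B_{5\ell}(z))^{1/2}\big).$$

By Cauchy–Schwarz, the square of the sum is at most $\langle T|\nabla u|^2\rangle_\ell$ times

$$\sum_{i=1}^2\Big(\xi_1^2t_i^2\langle\mathbf 1_i/T\rangle_\ell+2\xi_1\xi_2t_i\nu_i\langle\mathbf 1_i\rangle_\ell+\xi_2^2\nu_i^2\langle\mathbf 1_iT\rangle_\ell\Big). \tag{11}$$

We claim that (11) is at most $1+C/\ell$. The middle terms sum to $O(1/\ell)$, because $t\cdot\nu=0$. In case (a), the claim then follows from $K|\xi|^2\le1$.

In case (b), we have $T_e\le\frac12(\lambda_x+\lambda_y)$ and $T_e^{-1}\le\frac12(\lambda_x^{-1}+\lambda_y^{-1})$. In case (c), these inequalities hold up to an error $C|\nabla_e\lambda|$, whose average is $O(1/\ell)$. Let $\operatorname{Av}$ denote the average over cells with weights proportional to $\eta_\ell(z-x')$. For both directions $i$,

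$$\langle\mathbf 1_iT^{\pm1}\rangle_\ell\le\operatorname{Av}(\lambda^{\pm1})+C/\ell .$$

So (11) is at most $\operatorname{Av}(\xi_1^2/\lambda+\xi_2^2\lambda)+C/\ell\le1+C/\ell$, as claimed. Taking the supremum over $\xi$, we get

$$|Df_\ell(z)\,t|_W^2\le\langle T|\nabla u|^2\rangle_\ell(z)+C\ell^{-3}\mathcal E(B_{5\ell}(z)). \tag{12}$$

*Step 2: A differential inequality.* Let $t$ now be the unit tangent to the circles about the origin. Apply (F2) to the curve $f_\ell(\partial B_\varrho)$, and then Cauchy–Schwarz. This gives

$$\int_{B_\varrho}\det Df_\ell\le\frac{\varrho}{2\vartheta}\int_{\partial B_\varrho}|Df_\ell\,t|_W^2 .$$

Multiply by $-\partial_\varrho\chi(\varrho/r)\ge0$ and integrate in $\varrho$. With $\varphi_r(z)=\chi(|z|/r)$, we obtain

$$2\vartheta\int\varphi_r\det Df_\ell\le\int(r\partial_r\varphi_r)\,|Df_\ell\,t|_W^2 .$$

Put $E(r)=\langle T|\nabla u|^2\rangle_{\varphi_r}$. Apply (7) on the left and (12) on the right. Both weights have Lipschitz constant $O(1/r)$, so the total error is $O(\ell/r+1/\ell)E(3r)$. Choosing $\ell=\sqrt r$ gives

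$$2\vartheta E(r)\le rE'(r)+Cr^{-1/2}E(3r),\qquad 25\le r\le R/10 .$$

*Step 3: Integration.* The function $Y(r)=r^{-2\vartheta}E(r)$ satisfies $Y'(r)\ge-Cr^{-3/2}Y(3r)$. Let $25\le r_0\le R/10$, and let $Y^*$ be the maximum of $Y$ on $[r_0,3R/10]$. On $[R/10,3R/10]$ we have $Y\lesssim R^{-2\vartheta}\|\nabla u\|_{2,B_R}^2$. Integrating the differential inequality up to $R/10$ therefore gives

$$Y^*\le CR^{-2\vartheta}\|\nabla u\|_{2,B_R}^2+Cr_0^{-1/2}Y^* .$$

For a large constant $r_0$, the last term is absorbed. The cases $r<r_0$, $r>3R/10$ and $R<10r_0$ follow by monotonicity in $r$. ∎

## 5 Distributed Sources: The Threshold $M=4$

From now on we extend fields from $\Lambda_n$ to $\Lambda_\infty$ by even reflection. A face on a mirror receives the mobility of its two identical neighbors and carries no flux. Reflection preserves equation (1) and centered averaging. It also preserves the resolved property in discs of radius $O(n)$, up to a constant factor.

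For $w\in\mathcal A_T^{-1}\mathcal Q^{\rm d}$, estimate (3) gives

$$\|\nabla w\|_2\lesssim1,\qquad\|\mathcal L_Tw\|_2\lesssim1/n \tag{13}$$

on every region of diameter $O(n)$.

**Theorem 5.1 (Mobility-ratio threshold).** *Consider distributed sources and any of the face rules.*

*(a) If $0<\beta\le1$ and $\beta<2/K$, then $\omega_n(\epsilon)\lesssim\epsilon^\beta$ for all $n$ and $\epsilon$.*

*(b) For small $\epsilon$,*

$$\liminf_{n\to\infty}\omega_n(\epsilon)\gtrsim\begin{cases}\epsilon\sqrt{\log(1/\epsilon)},&M=4,\\ \epsilon^{2/K},&M>4.\end{cases}$$

*Hence $\sup_nC_{PS}(n)<\infty$ if $M<4$, and $C_{PS}(n)\to\infty$ if $M\ge4$.*

*Proof. Part (a).* Define $s$ by $\beta/2+2/s=1$. Then $2<s<s_K$. By (13) and Corollary 3.3, every $w\in\mathcal A_{\tilde T}^{-1}\mathcal Q^{\rm d}$ has $\|\nabla w\|_s\lesssim n^{-\beta/2}$. The same holds for $p$, with its own transmissibilities held fixed.

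In (2) we have $\|\delta\|_\infty\lesssim1$ and $\|\delta\|_2\lesssim n\epsilon$, so $\|\delta\|_{2/\beta}\lesssim(n\epsilon)^\beta$. By (4) and Hölder's inequality, $\|\tilde p-p\|_\phi\lesssim(n\epsilon)^\beta n^{-\beta}=\epsilon^\beta$.

*Part (b). Step 1: Faraco's staircase.* Fix an integer $m_0>1/(K-1)$ and a large integer $J$. Start from $\operatorname{diag}(m_0,m_0)$. For $m=m_0,\dots,J-1$, perform the two splittings

$$\begin{aligned}\operatorname{diag}(m,m)&\to\operatorname{diag}(m/K,\,m),\ \ \operatorname{diag}(m+1,\,m),\\ \operatorname{diag}(m+1,m)&\to\operatorname{diag}\big(m+1,\,(m+1)/K\big),\ \ \operatorname{diag}(m+1,\,m+1).\end{aligned}$$

The first matrices on the right receive the fractions $1/(1+m(1-1/K))$ and $1/((m+1)(1-1/K))$. The fraction that passes to the next stage is thus $1-s_K/m+O(m^{-2})$. It follows that both atoms left at stage $m$ have mass $\asymp m^{-s_K-1}$, and the final atom has mass $\asymp J^{-s_K}$.

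Apply (F3) on a square $\Omega_0$ compactly contained in $\Omega=(0,1)^2$. Extend the resulting map $f=(U,V)$ by $m_0z$. Where $Df$ equals an atom $\operatorname{diag}(x,y)$, put $a=y/x\in\{K,1/K,1\}$. Put $a=1$ elsewhere. For fixed $J$, the field $aDU-\operatorname{curl}V$ tends to zero in every $L^s$, $s<\infty$, as $\varsigma\to0$. For small $\varsigma$ we also have $\|U\|_{H^1(\Omega)}\lesssim1$, because $s_K>2$.

*Step 2: The continuous problem.* Fix $\varphi\in C_c^\infty(\Omega)$ equal to 1 near $\overline{\Omega_0}$. Let $g=\gamma\varphi U-\Delta(m_0z_1\varphi)$, so that $\|g\|_{L^2}\lesssim1$. Let $P$ solve $\gamma P-\operatorname{div}(aDP)=g$ with no-flow boundary conditions. The function $\varphi U$ solves this problem up to the term $\operatorname{div}(aDU-\operatorname{curl}V)$. Hence $\|P-\varphi U\|_{H^1}\to0$ as $\varsigma\to0$.

Let $d=(K-1/K)(m/J)^2$ where $Df=\operatorname{diag}(m/K,m)$, and let $d=0$ elsewhere. Since $a=K$ wherever $d\neq0$, the coefficient $\tilde a=a-d$ takes values in $[1/K,K]$. Let $\tilde P$ be the solution for $\tilde a$ and $g$. Using $P$ as a trial function in Dirichlet's principle, we get

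$$\int g\tilde P\ge\int\big(2gP-\gamma P^2-\tilde a|DP|^2\big)=\int gP+\int d\,|DP|^2 .$$

Put $\Sigma=\sum_{m_0\le m<J}m^{3-s_K}$. For small $\varsigma$, it follows that

$$\|a-\tilde a\|_{L^2}\asymp J^{-2}\Sigma^{1/2},\qquad \|\tilde P-P\|_{L^2}\gtrsim J^{-2}\Sigma .$$

If $K=2$, then $s_K=4$ and $\Sigma\asymp\log J$. If $K>2$, the two right-hand sides have orders $J^{-s_K/2}$ and $J^{2-s_K}=(J^{-s_K/2})^{2/K}$. Choose $J$ so that $\|a-\tilde a\|_{L^2}$ is at most $\epsilon$ and comparable to it. This gives the stated lower bounds for $\|\tilde P-P\|_{L^2}$.

*Step 3: Return to the grid.* Take the cell averages of $a$, $\tilde a$ and $g$ on the mesh of size $1/n$, and use them in every layer. Averaging does not increase $L^2$ norms. By uniqueness, the discrete pressures are the same in all layers.

Each $T_e$ lies between two neighboring cell averages. So the transmissibilities in each horizontal direction converge boundedly and in measure to $a$, respectively $\tilde a$. By (3) and discrete compactness [18], along subsequences the pressures converge in $L^2$ and their difference quotients converge weakly. The weak formulation identifies the limits as $P$ and $\tilde P$. This proves (b). ∎

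**Remark 5.2 (Optimality of Theorem 3.2).** Step 1 works for every $K>1$. For $s\ge s_K$ and small $\varsigma$, it gives $\|D(\varphi U)\|_{L^s}^s\gtrsim\log J$, while $\|aD(\varphi U)-\operatorname{curl}(\varphi V)\|_{L^s}\lesssim1$. Mollify $a$, $\varphi U$ and $\varphi V$ slightly, and sample them on a fine grid at faces, centers and corners respectively. The resulting fields show that Theorem 3.2 fails for $s\ge s_K$.

**Remark 5.3 (The Darcy benchmark).** The Darcy benchmark of [2] uses the coefficient values 3 and 12, whose ratio is exactly the critical one. Our lower bound concerns worst-case fields and makes no claim about samples from that benchmark.

## 6 Wells: Sharp Grid Dependence

### 6.1 Local estimates

**Lemma 6.1 (Adjoint and well pressures).** *Let $2\le s<s_K$ and $1\le r\le2n$, and let $T$ take values in $[1/K,K]$.*

*(a) Let $\vartheta$ be an exponent that Theorem 4.1 provides for $T$. For $w\in\mathcal A_T^{-1}\mathcal Q^{\rm d}$ and every disc $B_r$,*

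$$\|\nabla w\|_{s,B_r}\lesssim r^{2/s-1}(r/n)^\vartheta .$$

*(b) Let $\Gamma=\mathcal A_T^{-1}\mathbf 1_{\{x_0\}}$. Then $\|\nabla\Gamma\|_\infty\lesssim1$. The $\ell^s$ norm of $\nabla\Gamma$ over the faces of $\Lambda_n$ with $r\le|e'-x_0'|\le2r$ is $O(r^{2/s-1})$.*

*Proof. Part (a).* For $R=n,n/2,n/4,\dots$, let $w_R$ equal $w$ outside the concentric disc $B_R$ and satisfy $\mathcal L_Tw_R=0$ inside it. By (13) and Poincaré's inequality, $\|\nabla(w-w_R)\|_2\lesssim R/n$.

The difference $w_R-w_{2R}$ solves the homogeneous equation in $B_R$. Write $w$ as a telescoping sum and apply Theorem 4.1 to these differences and to $w_n$. Since $\vartheta<1$,

$$\|\nabla w\|_{2,B_r}\lesssim\frac rn+\sum_{r\le R\le n}\Big(\frac rR\Big)^\vartheta\frac Rn\lesssim\Big(\frac rn\Big)^\vartheta .$$

Corollary 3.3 and (13) now give (a).

*Part (b).* The maximum principle gives $\Gamma\ge0$, and summing the equation gives $\gamma n^{-2}\|\Gamma\|_1=1$. Hence $\|\mathcal L_T\Gamma\|_1\le2$ on $\Lambda_n$.

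Let $m$ be a median of $\Gamma$ over a square $Q_\varrho$ with $1\le\varrho\lesssim n$. Let $v$ be the truncation of $\Gamma-m$ to $[-k,k]$. Testing with $v$ gives $\|\nabla v\|_{2,Q_\varrho}^2\lesssim k$. By (5) with exponent 6, the proportion of cells in $Q_\varrho$ with $|\Gamma-m|\ge k$ is $O(k^{-3})$. Therefore $\|\Gamma-m\|_{2,Q_\varrho}\lesssim\varrho$.

Taking $\varrho$ bounded gives $\|\nabla\Gamma\|_\infty\lesssim1$. Taking $\varrho=n$ gives $\|\Gamma\|_\phi\lesssim1$, so $\mathcal L_T\Gamma$ has $\ell^2$ norm $O(1/n)$ away from the source.

For large $r$, cover the faces in question by $O(1)$ squares of side comparable to $r$ whose fourfold enlargements avoid $x_0$ and its mirror images. Caccioppoli's inequality bounds $\|\nabla\Gamma\|_2$ by a constant on each doubled square. Corollary 3.3 completes the proof. ∎

### 6.2 Matching upper and lower bounds

**Theorem 6.2 (Coupling with wells).** *Consider well sources, and put $\Psi_\vartheta(\epsilon)=\min\{\epsilon^\vartheta,n^{1-\vartheta}\epsilon\}$.*

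*(a) Under a centered rule, $\omega_n\lesssim\Psi_\alpha$.*

*(b) Under the upstream rule, $\omega_n\lesssim\Psi_{1/K}$. If one of the two mobility fields is resolved, the bound improves to $\Psi_\alpha$.*

*(c) Under every rule, $\omega_n(\epsilon)\gtrsim\Psi_\alpha(\epsilon)$ for $n\ge n_0$ and $0<\epsilon\le1$. This is attained with a source in a single cell and two resolved fields, with $C_0$ depending only on $M$ and $n_z$.*

*In particular, $C_{PS}(n)\asymp n^{1-\alpha}$ for centered rules, and $n^{1-\alpha}\lesssim C_{PS}(n)\lesssim n^{1-1/K}$ for the upstream rule.*

*Proof. Parts (a) and (b).* In each case, Theorem 4.1 applies to the field $\tilde T$ of (2) with the claimed exponent $\vartheta$. When one field is resolved, we take it to be $\tilde\lambda$.

With its transmissibilities held fixed, $p$ is a combination of the functions $\Gamma$ of Lemma 6.1(b). The absolute values of the coefficients sum to at most 1. By (2) and (4), it suffices to bound $\sum_e|\delta_e||\nabla_e\Gamma||\nabla_ew|$.

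Choose $\vartheta<\beta<\min\{1,2/K\}$ and define $s$ by $\beta/2+2/s=1$. Split the faces into dyadic annuli about $x_0'$, the innermost piece being a disc. On the piece of radius $r$,

$$\|\delta\|_{2/\beta}\lesssim\min\{r^\beta,(n\epsilon)^\beta,n\epsilon\}.$$

Hölder's inequality and Lemma 6.1 bound the sum by a constant times

$$\sum_{r=1,2,4,\dots}\min\{r^\beta,(n\epsilon)^\beta,n\epsilon\}\,r^{-\beta}(r/n)^\vartheta .$$

This is $O(\epsilon^\vartheta)$ if $n\epsilon\ge1$, and $O(n^{1-\vartheta}\epsilon)$ otherwise.

*Part (c).* Put the origin at a cell corner nearest to the center of the reservoir, with polar coordinates $(r,\theta)$. Let $a=K$ in the first and third quadrants and $a=1/K$ in the other two. Let $q$ have rate $\pi n_z(K+1/K)$ in one cell adjacent to the origin.

Call $e$ an *axis face* if $e'$ lies on a coordinate axis. For a planar vector field $X$, let $[X]_e$ be its flux through the cell side corresponding to $e$, with $[X]_e=0$ if $i(e)=3$. Then $\nabla^*[X]$ is minus the net outflow of $X$ from each cell.

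*Step 1: The unperturbed pressure.* Let $p^0=p(a,q)$, with transmissibilities $T^0$, and let $P=-\chi(8r/n)\log(r/n)$. Both $\nabla_eP$ and $[aDP]_e$ vanish on axis faces. On the other faces, $T^0_e\nabla_eP-[aDP]_e=O(r^{-2})$.

The function $\nabla^*[aDP]$ equals $\pi a/2$ in the cells adjacent to the origin and is $O(n^{-2})$ elsewhere. Its part near the origin has the same total as $q$. The two therefore differ by $\nabla^*$ of a bounded field on $O(1)$ faces. Since $\|P\|_\phi\lesssim1$, estimate (3) gives $\|\nabla(p^0-P)\|_2\lesssim1$.

Let $A_\rho=\{\rho/2\le r\le4\rho\}$. Take an integer $J$ and $\rho_*\ge10$ with $2^{J+2}\rho_*\le n/8$. The annuli $A_{2^k\rho_*}$ have bounded overlap, so some $\rho\in[\rho_*,2^J\rho_*]$ satisfies

$$\|\nabla(p^0-P)\|_{2,A_\rho}\lesssim J^{-1/2}. \tag{14}$$

*Step 2: A perturbation with a slowly decaying response.* Define

$$\Phi(\theta)=\begin{cases}\cos(\alpha(\theta-\pi/4)),&0\le\theta\le\pi/2,\\ -K\sin(\alpha(\theta-3\pi/4)),&\pi/2\le\theta\le\pi,\end{cases}\qquad \Phi(\theta+\pi)=-\Phi(\theta).$$

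In each quadrant, $\Phi''=-\alpha^2\Phi$. Since $\tan(\alpha\pi/4)=1/K$, both $\Phi$ and $a\Phi'$ are continuous. Put

$$h(r)=(1-\chi(r))r^{-\alpha},\qquad b=-rh'/\alpha,\qquad \zeta=rb'+\alpha h .$$

Then $b=0$ for $r\le1$ and $b=r^{-\alpha}$ for $r\ge2$. The function $\zeta$ is supported in $[1,2]$ and satisfies $\zeta'=(rb')'-\alpha^2b/r$. Set

$$\psi=\zeta(r/\rho)\Phi,\qquad Z=\chi(8r/n)\,b(r/\rho)\Phi,\qquad X=a(DZ+\psi DP).$$

The normal component of $X$ is continuous across the axes. The identity for $\zeta'$ says that $\operatorname{div}X=0$ for $r<n/8$. Writing $\varkappa=(\rho/n)^\alpha$, we therefore have

$$|\nabla^*[X]|\lesssim\varkappa n^{-2},\qquad\|Z\|_\phi\lesssim\varkappa. \tag{15}$$

For small $t>0$, define

$$\lambda^-=a\big(1-t\operatorname{sign}(a-1)|\psi|\big),\qquad \lambda^+=\lambda^-+ta\psi .$$

Both fields take values in $[1/K,K]$, and $\|\lambda^+-\lambda^-\|_\phi\lesssim t\rho/n$. Off the axis faces, $\nabla\lambda^\pm$ is $O(t/\rho)$ in $A_\rho$ and zero outside it. Both fields are thus resolved, uniformly in $t$, $\rho$ and $n$. In Steps 3 and 4, implicit constants do not depend on $t$, $J$ or $\rho$.

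*Step 3: The discrete response.* Let $p^\pm=p(\lambda^\pm,q)$. By (2), (3) and (14),

$$\|\nabla(p^--p^0)\|_2\lesssim t\|\nabla p^0\|_{2,A_\rho}\lesssim t. \tag{16}$$

Now apply (2) with $\lambda=\lambda^-$ and $\tilde\lambda=\lambda^+$. The field $\delta$ is $O(t)$ and is supported in $A_\rho$. Transmissibilities lie between the adjacent cell values. So, off the axis faces,

$$\delta=ta\psi+O(t/\rho),\qquad\tilde T=a+O(t)\mathbf 1_{A_\rho}.$$

Put $\tau=t^{-1}\delta\nabla p^-+\tilde T\nabla Z-[X]$. By (2) and (15),

$$\mathcal A_{\tilde T}\Big(\frac{p^+-p^-}t-Z\Big)=-\nabla^*\tau+\varkappa n^{-2}g,\qquad\|g\|_\phi\lesssim1. \tag{17}$$

We estimate $\tau$ in three regions.

- For $r<\rho/2$, it vanishes.
- On $A_\rho$, replacing $p^-$ by $P$ changes it by $O(t+J^{-1/2})$ in $\ell^2$, by (14) and (16). What remains is $O(1/\rho)$ on the $O(\rho)$ axis faces and $O(t/\rho+\rho^{-2})$ on the others. Hence $\|\tau\|_{2,A_\rho}\lesssim t+J^{-1/2}+\rho^{-1/2}$.
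- For $r>4\rho$, it is $O((\rho/r)^\alpha r^{-1})$ on axis faces and $O((\rho/r)^\alpha r^{-2})$ on the others. Its $\ell^2$ norm on a dyadic annulus of radius $r$ is $O((\rho/r)^\alpha r^{-1/2})$.

Because $\lambda^+$ is resolved, Lemma 6.1(a) applies to $\tilde T$ with $\vartheta=\alpha$ and $s=2$. Summing over the annuli in (4) gives

$$\|\mathcal A_{\tilde T}^{-1}\nabla^*\tau\|_\phi\lesssim\varkappa\,(t+J^{-1/2}+\rho^{-1/2}).$$

Together with (17) and (3), this yields

$$\frac{p^+-p^-}{t\varkappa}=\frac Z\varkappa+v_1+v_2,\qquad\|\nabla v_1\|_2\lesssim1,\qquad\|v_2\|_\phi\lesssim t+J^{-1/2}+\rho^{-1/2}. \tag{18}$$

*Step 4: The regular part cannot cancel the singular part.* Let $0<\mu\le1/16$, and suppose that $2^{J+2}\rho_*\le\mu n$. On the annulus $\mu n\le r\le2\mu n$, we have $Z/\varkappa=(r/n)^{-\alpha}\Phi$. This function is odd. Its distance from the constants on that annulus, measured in $\|\cdot\|_\phi$, is therefore $\gtrsim\mu^{1-\alpha}$. By Poincaré's inequality, the corresponding distance for $v_1$ is $\lesssim\mu$.

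Fix $\mu$ so small that these bounds give $\|Z/\varkappa+v_1\|_\phi\ge c_1$ for a constant $c_1>0$. Then fix $t$ small and $J,\rho_0$ large, so that $\|v_2\|_\phi\le c_1/2$ in (18) whenever $\rho_*\ge\rho_0$.

*Step 5: Conclusion.* For every $\rho_*\in[\rho_0,2^{-J-2}\mu n]$, we have found fields with

$$\|\lambda^+-\lambda^-\|_\phi\lesssim\rho_*/n,\qquad\|p^+-p^-\|_\phi\gtrsim(\rho_*/n)^\alpha .$$

This proves (c) for $C/n\le\epsilon\le1/C$. Larger $\epsilon$ follow by monotonicity.

For smaller $\epsilon$, take $\rho_*=\rho_0$. Divide the segment from $\lambda^-$ to $\lambda^+$ into $O(1/(n\epsilon))$ pieces of length at most $\epsilon$. All fields on the segment are resolved. Across one of the pieces, the pressure changes by $\gtrsim n\epsilon\cdot n^{-\alpha}$. ∎

**Remark 6.3 (Optimality of Theorem 4.1).** The exponent $\alpha$ in Theorem 4.1(b) and (c) cannot be increased. With a slightly larger exponent, the upper-bound argument above would contradict Theorem 6.2(c).

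## 7 Surrogates: Accuracy versus Stability

For either class of sources, define

$$\operatorname{err}_n(L)=\sup_{q\in\mathcal Q}\ \inf_{\mathcal G}\ \sup_\lambda\|\mathcal G(\lambda)-p(\lambda,q)\|_\phi .$$

The infimum is over all maps $\mathcal G$ that are $L$-Lipschitz in $\|\cdot\|_\phi$. The surrogate may depend on the source and on the grid.

**Corollary 7.1 (Best error at a given Lipschitz constant).** *Let $L\ge1$.*

*(a) For wells, there is $c_0>0$ such that, for $n\ge n_0$ and $L\le c_0n^{1-\alpha}$,*

$$\operatorname{err}_n(L)\gtrsim L^{-\alpha/(1-\alpha)}$$

*under every face rule. Under a centered rule, the reverse inequality also holds.*

*(b) For distributed sources and $M<4$, we have $\operatorname{err}_n(L)=0$ for all $n$ once $L$ exceeds a constant. For $M=4$, we have $\liminf_n\operatorname{err}_n(L)\ge e^{-CL^2}$. For $M>4$,*

$$L^{-2/(K-2)}\lesssim\liminf_n\operatorname{err}_n(L)\le\sup_n\operatorname{err}_n(L)\le L^{-2/(K-2)+o(1)}\qquad(L\to\infty).$$

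*Proof.* The triangle inequality gives $2\operatorname{err}_n(L)\ge\omega_n(\epsilon)-L\epsilon$. In (a), take $\epsilon$ to be a small multiple of $L^{-1/(1-\alpha)}$. It lies in $[1/n,1]$ when $c_0$ is small, so Theorem 6.2(c) gives the lower bound. In (b), use Theorem 5.1(b). Take $\epsilon=e^{-CL^2}$ if $M=4$, and a small multiple of $L^{-K/(K-2)}$ if $M>4$.

For the upper bounds, suppose that $\omega_n(d)\le Cd^\beta$ for all $d$, with $\beta<1$. Put $\epsilon=(C/L)^{1/(1-\beta)}$ and choose a maximal $\epsilon$-separated set of mobility fields. On this set, $p(\cdot,q)$ is $L$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends with the same constant. The extension has error at most $C\epsilon^\beta+L\epsilon\lesssim L^{-\beta/(1-\beta)}$.

Apply this with Theorems 6.2(a) and 5.1(a). For distributed sources and $M<4$, take $\mathcal G=p(\cdot,q)$. ∎

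**Remark 7.2 (Size of the effect).** For a gas–oil mobility ratio $M=100$, we have $\alpha\approx0.127$. With a well, $C_{PS}$ grows like $n^{0.873}$ under centered averaging. Under upstream weighting it grows at least that fast and at most like $n^{0.9}$. At the rate in Corollary 7.1(a), halving the worst-case error corresponds to multiplying $L$ by about 118.

**Remark 7.3 (Scope).** When mobility is taken from the previous time level, (1) is the pressure block of the time step. A surrogate of the whole step then inherits the lower bounds above. In a fully implicit step, (1) is the relation between the new saturations and the new pressure.

Our bounds are worst-case over mobility fields, as are the hypotheses of [1, Theorem 4.1]. They limit what those hypotheses can deliver, and they do not imply that a given rollout diverges.

## 8 Conclusion

**Regularity (Sections 3 and 4).** On a grid with a fixed number of layers, the two-point scheme has the optimal integrability exponent of the planar equation. Under centered averaging it also has the optimal Hölder exponent for scalar coefficients.

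**Coupling (Sections 5 and 6).** For distributed sources, a grid-independent $C_{PS}$ exists exactly when $M<4$. With wells it exists for no $M>1$, and its order under centered averaging is $N^{(1-\alpha)/2}$.

**Surrogates (Section 7).** With wells, or with $M\ge4$, no surrogate of the pressure step combines a grid-independent Lipschitz constant with arbitrarily small uniform error.

Three questions remain open:

(a) the exact exponent for upstream weighting when neither field is resolved, which lies between $1/K$ and $\alpha$;

(b) whether Theorem 5.1(a) holds at $\beta=2/K$ when $M>4$;

(c) the upper bounds when the number of layers grows with $n$.
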